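# Separability of finite set-valued data and construction of support hyperplanes in the support function machine: a quasi-polynomial criterion and matching conditional lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the support function machine (SFM), two finite classes of sets are separable exactly when the convex hulls of their support functions are disjoint in the Banach space $C(S)$. This paper makes that criterion effective for finite sets of rational vectors in arbitrary dimension. Suppose that there are $N$ sets of at most $m$ points, and that at most $K$ edges of their convex hulls are parallel to any one line. Firstly, we compute at most $N$ directions that decide separability for every labelling, in time $m^{\log_2K}$ times a polynomial in the input length. Secondly, we prove that the exponent $\log_2K$ cannot be reduced by any constant factor under the Strong Exponential Time Hypothesis (SETH). With $n=Nm$, the complexity is $n^{\Theta(\log n)}$ under the Exponential Time Hypothesis (ETH). Under SETH it is $n^{(1/4+o(1))\log_2n}$ when no single convex hull has two parallel edges. Thirdly, we construct support hyperplanes within the same time bound, whereas finding their maximal distance is NP-hard.

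**Keywords:** Support function machine; Set-valued data; Separability; Support hyperplane; Minkowski sum

## 1. Introduction

When an object is measured repeatedly, its record is a finite set of feature vectors. The support function machine of Chen et al. [3] classifies such records without averaging them. It replaces each set by its support function, a continuous function on the unit ball $S$ of $\mathbb R^d$, and looks for a separating hyperplane in $C(S)$.

Chen, Xue, Ma and Ha [4] asked when such a hyperplane exists and when the classes have support hyperplanes. Their discussion rests on the Hahn–Banach theorem, which reduces separation of the classes to separation of their convex hulls; see also [9] for samples in general Banach spaces. The resulting condition involves the values of the support functions in all directions. It does not say which directions should be inspected, or how hard they are to find.

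One can inspect every cone on which all the support functions are linear. This amounts to enumerating the vertices of a Minkowski sum [8], and it also underlies the recent search for Minkowski identities in [12]. For $N$ sets of $m$ points it costs $\min\{m^N,(Nm)^{O(d)}\}$ times a polynomial, which is exponential when both $N$ and $d$ grow. For two-point sets, testing a linear identity between support functions is a case of equivalence testing for ReLU networks with one hidden layer, which takes polynomial time [15]. Several nearby problems are hard: equivalence with two hidden layers [15], containment of zonotopes (see [6]), and verification of a Minkowski sum of polytopes given by facets [16]. We know of no earlier published subexponential test for separability of general finite set-valued data.

This paper gives such a test and determines its optimal exponent under SETH. The data are finite sets of rational vectors, $K$ is the largest total number of edges of their convex hulls parallel to one line, and $n=Nm$. Running times below omit a factor polynomial in the input length.

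1. In time $m^{\log_2K}\le n^{\log_2n}$ one can compute at most $N$ directions on which separability in $C(S)$ becomes ordinary linear separability, for all labellings at once (Theorems 2 and 3).
2. Under SETH, time $m^{(1-\varepsilon)\log_2K}$ is impossible for every $\varepsilon>0$. So is time $n^{(1/4-\varepsilon)\log_2n}$, and the constant $1/4$ is attained when no single convex hull has two parallel edges. Under ETH, time $n^{o(\log n)}$ is impossible (Corollary 1 and Theorem 4).
3. In time $m^{\log_2K}$ one can decide whether support hyperplanes through a prescribed part of the data exist, and construct them with at most $N-1$ point masses (Theorem 5).

Some ingredients have clear precedents. Studying a polyhedral function through its jumps across hyperplanes is classical [1,17]. Branching on a frequently occurring constraint is the idea of the Fredman–Khachiyan algorithm [5]. Listing partial assignments block by block is standard in reductions from satisfiability [11]. What is new here is a recursion that combines jumps and branching with the exact exponent $\log_2K$, together with data that match it.

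Section 2 fixes the notation. Section 3 proves the separability criterion, and Section 4 proves the lower bounds. Section 5 treats support hyperplanes. Section 6 gives two examples, and Section 7 concludes.

## 2. Some preliminaries about SFM

Let $A_1,\dots,A_N\subset\mathbb Q^d$ be nonempty sets of at most $m$ points, where $m\ge2$. Their labels are $y_i\in\{-1,1\}$, and both labels occur. The support function of $A_i$ is

$$\sigma_i(\mathbf x)=\max_{\mathbf a\in A_i}\langle\mathbf a,\mathbf x\rangle .$$

We regard it also as an element of $C(S)$ with the supremum norm. Support functions determine compact convex sets and turn Minkowski combinations into linear combinations [13].

**Definition 1.** The data are *separable* if there are $\Phi\in C(S)^*$ and $b\in\mathbb R$ with $y_i(\Phi(\sigma_i)+b)>0$ for all $i$.

**Definition 2.** The hyperplanes $\Phi+b=\pm1$ form a *support pair* if $y_i(\Phi(\sigma_i)+b)\ge1$ for all $i$, with equality at least once in each class. The indices with equality form the *contact set*. The *width* of the pair is $2/\|\Phi\|$.

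If a functional $\Psi$ separates the classes with a gap $g>0$ between their values, then $2\Psi/g$ defines a support pair of width $g/\|\Psi\|$. Thus support pairs exist exactly for separable data. The following consequence of the Hahn–Banach theorem is our starting point.

**Theorem 1** (cf. [4,9])**.** *The data are separable if and only if $\operatorname{co}\{\sigma_i:y_i=1\}$ and $\operatorname{co}\{\sigma_i:y_i=-1\}$ are disjoint. In that case the maximal width of a support pair is the distance between these two sets.*

**Definition 3.** The *edge multiplicity* $K$ is the least positive integer such that, for every line, the polytopes $\operatorname{co}A_1,\dots,\operatorname{co}A_N$ have in total at most $K$ edges parallel to it. Edges of different polytopes are counted separately, and a segment counts as its own edge.

Parallel edges of one polytope have no common vertex, so $K\le n=Nm$. If no single polytope has two parallel edges, then $K\le N$.

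The notation $O^*$ hides a fixed polynomial in the binary length of the input. We use that rational linear programs can be solved in polynomial time [14]. ETH states that, for some $\delta>0$, 3-SAT on $v$ variables cannot be decided in time $O(2^{\delta v})$. SETH states that for each $\delta>0$ there is $w$ such that $w$-SAT cannot be decided in time $O(2^{(1-\delta)v})$ [10]. These hypotheses are used only for the lower bounds.

## 3. Separability of set-valued data sets

We first solve a problem about indicator functions of cones, and then apply it to the jumps of the gradients of support functions.

Let $\mathcal F$ consist of the linear forms $\langle\mathbf a-\mathbf a',\cdot\rangle$, where $\mathbf a\ne\mathbf a'$ belong to a common set $A_i$. We use the following terms.

- A *flat* is $\mathbb R^d$ or an intersection of kernels of forms in $\mathcal F$. A *wall* of a flat $L$ is a flat of codimension one in $L$.
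- A point of $L$ is *$L$-regular* if every form of $\mathcal F$ that vanishes there vanishes on all of $L$. The $L$-regular points with a given sign vector on $\mathcal F$ form a *chamber*, which is convex and open in $L$.
- A *region* of $L$ is a nonempty set $R=\{\mathbf x\in L:\ell(\mathbf x)>0\text{ for all }\ell\in\Lambda_0\}$ with $\Lambda_0\subseteq\mathcal F$. The case $R=L$ is allowed.

For each wall $H$ of $L$, fix $\mathbf z\in L\setminus H$. For an $H$-regular point $\mathbf w$, put $\mathbf w^\pm=\mathbf w\pm\epsilon\mathbf z$, where $\epsilon>0$ is so small that all forms that are nonzero at $\mathbf w$ keep their signs. The points $\mathbf w^\pm$ are $L$-regular, and they lie in every region that contains $\mathbf w$.

**Lemma 1.** *Let $g$ be a function on the $L$-regular points of a region $R$ that is constant on each chamber. Suppose that $g(\mathbf w^+)=g(\mathbf w^-)$ for every wall $H$ and every $H$-regular $\mathbf w\in R\cap H$. Then $g$ is constant.*

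**Proof.** Take two chambers in $R$ and a point $\mathbf x$ in the first. In the second, choose $\mathbf x'$ outside the finitely many proper subspaces $\operatorname{span}(L'\cup\{\mathbf x\})$ of $L$, where $L'$ runs over the flats of codimension two in $L$. The segment $[\mathbf x,\mathbf x']$ lies in $R$ and meets no such $L'$. Hence it changes chamber only at $H$-regular points $\mathbf w$ of walls $H$, where it passes between the chambers of $\mathbf w^-$ and $\mathbf w^+$. Thus $g(\mathbf x)=g(\mathbf x')$. □

**Definition 4.** A *cone system* consists of a flat $L$, a region $R$ of $L$, and cones

$$P_i=\{\mathbf x\in R:\ell(\mathbf x)>0\text{ for all }\ell\in\Lambda_i\},\qquad \Lambda_i\subseteq\mathcal F,\quad|\Lambda_i|\le m,\quad 1\le i\le q .$$

A *test set* is a finite set $X$ of $L$-regular points of $R$ with the following property: every real combination $f=\sum_ic_i\mathbf 1_{P_i}$ that vanishes on $X$ vanishes at all $L$-regular points of $R$.

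**Lemma 2.** *For $1\le q\le n$, a test set with at most $q$ points can be computed in time $O^*(m^{\log_2q})$.*

**Proof.** We describe a recursion and prove its correctness along the way.

*Step 1 (reduction).* Delete the empty cones. If none remains, return the empty set. From each remaining $\Lambda_i$, delete the forms that are positive throughout $R$. If several forms in $\Lambda_i$ have the same kernel in $L$, they are positive multiples of each other on $L$, because $P_i\ne\emptyset$; keep only one. These deletions do not change $P_i$. Since $R$ is open in $L$, every remaining form takes both signs on $R$. Its kernel in $L$ is therefore a wall that meets $R$.

Give $P_i$ the weight $m+|\Lambda_i|$, which lies in $[m,2m]$, and let $W$ be the total weight. For a wall $H$, let $I_H$ be the set of indices $i$ such that some $\ell_{i,H}\in\Lambda_i$ has kernel $H$ in $L$. Let $W_H$ be the total weight of these cones.

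*Step 2 (splitting).* Suppose that $W_H>W/2$ for some wall $H$. This wall divides $R$ into two regions $R^+$ and $R^-$. Compute test sets for the two restricted systems, and take their union. Every $L$-regular point of $R$ lies in $R^+$ or $R^-$, so the union is a test set. Go to Step 4.

*Step 3 (crossing).* Otherwise $W_H\le W/2$ for all walls. For each $H$ with $I_H\ne\emptyset$, compute a test set $X_H$ for the system with flat $H$, region $R\cap H$, and cones $P_i^H$ defined by the lists $\Lambda_i\setminus\{\ell_{i,H}\}$, $i\in I_H$. Choose an $L$-regular $\mathbf x_0\in R$, and put

$$X=\{\mathbf x_0\}\cup\bigcup_H\{\mathbf w^+,\mathbf w^-:\mathbf w\in X_H\}.$$

At an $H$-regular $\mathbf w\in R\cap H$, the only forms in the lists that vanish are the $\ell_{i,H}$. Consequently

$$f(\mathbf w^+)-f(\mathbf w^-)=\sum_{i\in I_H}c_i\operatorname{sgn}\bigl(\ell_{i,H}(\mathbf z)\bigr)\,\mathbf 1_{P_i^H}(\mathbf w).\tag{1}$$

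If $f$ vanishes on $X$, the right side of (1) vanishes on $X_H$, and hence at every $H$-regular point of $R\cap H$. When $I_H=\emptyset$, it vanishes trivially. By Lemma 1, $f$ is constant on the $L$-regular points of $R$, and the constant is $f(\mathbf x_0)=0$. So $X$ is a test set.

*Step 4 (pruning).* Among the vectors $(\mathbf 1_{P_i}(\mathbf x))_i$ of the points obtained, select a basis of their span. Return the corresponding points. They form a test set of size at most $q$.

We now count the calls. Put $\gamma=\log_2(4m)$. We claim that the weights $W'$ of the immediate subproblems, measured after their own reduction, satisfy

$$\sum (W')^{\gamma}\le W^\gamma .\tag{2}$$

In Step 3 we have $W'\le W_H\le W/2$. Moreover $\sum_HW_H\le mW$, since each cone belongs to at most $m$ of the sets $I_H$. Therefore

$$\sum(W')^\gamma\le (W/2)^{\gamma-1}\,mW=W^\gamma/2 .$$

In Step 2, let $\alpha W$ and $\beta W$ be the weights of the cones indexed by $I_H$ that lie in $R^+$ and $R^-$, respectively. Then $1/2<\alpha+\beta\le1$. On passing to $R^+$, the cones of the second kind disappear. Each cone of the first kind loses a form, and thus at least the fraction $\delta=1/(2m)$ of its weight. The situation in $R^-$ is symmetric. Hence

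$$W^{-\gamma}\sum(W')^\gamma\le(1-\beta-\delta\alpha)^\gamma+(1-\alpha-\delta\beta)^\gamma .$$

On the triangle $\alpha,\beta\ge0$, $\alpha+\beta\le1$, the right side is symmetric, convex and nonincreasing in each variable. For $\alpha+\beta\ge1/2$ it is therefore at most its value at $(1/2,0)$, which is

$$\Bigl(1-\frac1{4m}\Bigr)^\gamma+2^{-\gamma}\le1-\frac1{4m}+\frac1{4m}=1 .$$

This proves (2).

The initial weight is at most $2mq$, and every call that retains a cone has weight at least $m$. By (2), there are at most

$$(2q)^\gamma=4q^2m\cdot m^{\log_2q}$$

such calls at each depth. Weights are integers and decrease strictly, so there are at most $2mq$ depths. Each such call makes only polynomially many immediate calls that retain no cone.

Finally, each call does polynomial work. All flats, regions and cones are described by forms from the original family $\mathcal F$, so Step 1 uses linear programs of polynomial size. The point $\mathbf x_0$ is found by choosing a feasible strict sign, one form at a time, for the forms that do not vanish on $L$. Points matter only through their sign vectors on $\mathcal F$, and we store them in that form. The sign vectors of $\mathbf w^\pm$ are determined by those of $\mathbf w$ and $\mathbf z$. At the end, one linear program per sign vector gives a rational representative of polynomial length. □

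**Theorem 2.** *Let $V=\operatorname{span}\{\sigma_1,\dots,\sigma_N\}$ and $r=\dim V\le N$. A deterministic algorithm computes, in time $O^*(m^{\log_2K})$, directions $\mathbf u_1,\dots,\mathbf u_r\in S\cap\mathbb Q^d$ of polynomial bit length such that*

$$E:V\to\mathbb R^r,\qquad E(F)=\bigl(F(\mathbf u_1),\dots,F(\mathbf u_r)\bigr),$$

*is an isomorphism.*

**Proof.** At an $\mathbb R^d$-regular point $\mathbf x$, each $A_i$ has a unique maximizer $\mathbf a_i(\mathbf x)$ of $\langle\cdot,\mathbf x\rangle$, and this maximizer is constant on chambers. For $F=\sum_ic_i\sigma_i$, put $g=\sum_ic_i\mathbf a_i$. Then $F(\mathbf x)=\langle g(\mathbf x),\mathbf x\rangle$ at regular points.

There are at most $Nm^2$ walls of $\mathbb R^d$. Let $H=\mathbf z^\perp$ be one of them. For each edge $e=[\mathbf a,\mathbf a+\lambda_e\mathbf z]$ of $\operatorname{co}A_i$ parallel to $\mathbf z$, with $\lambda_e>0$, define

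$$P_{i,e}=\{\mathbf w\in H:\langle\mathbf a-\mathbf a',\mathbf w\rangle>0\text{ for all }\mathbf a'\in A_i\setminus e\}.$$

This is the set of directions that expose exactly $e$. There are at most $K$ such cones, each defined by at most $m$ forms. The edges can be listed by linear programming.

If $\mathbf w$ is $H$-regular, any two maximizers of $\langle\cdot,\mathbf w\rangle$ on $A_i$ differ by a multiple of $\mathbf z$. The exposed face of $\operatorname{co}A_i$ is thus a vertex or one of the edges above. In the first case $\mathbf a_i(\mathbf w^+)=\mathbf a_i(\mathbf w^-)$. In the second case these two maximizers are the endpoints of the edge. Hence

$$g(\mathbf w^+)-g(\mathbf w^-)=\Bigl(\sum_{i,e}c_i\lambda_e\mathbf 1_{P_{i,e}}(\mathbf w)\Bigr)\mathbf z .\tag{3}$$

Use Lemma 2 to compute a test set $X_H$ for these cones, with flat and region both equal to $H$. If there are no cones, put $X_H=\emptyset$. Let $X$ consist of one $\mathbb R^d$-regular point and all the points $\mathbf w^\pm$ with $\mathbf w\in X_H$, over all $H$.

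If $g$ vanishes on $X$, then (3) vanishes at every $H$-regular point of every wall. Lemma 1 then gives $g=0$, and continuity gives $F=0$.

For each $\mathbf x\in X$, take the points $\mathbf x,\mathbf x+\epsilon\mathbf e_1,\dots,\mathbf x+\epsilon\mathbf e_d$, with a rational $\epsilon>0$ of polynomial length that keeps them in one chamber. If $F$ vanishes at these points, then $g(\mathbf x)=0$. Rescale all of them into $S$ by positive rational factors. We obtain a set $U$ of polynomial size such that evaluation on $U$ is injective on $V$. The matrix $(\sigma_i(\mathbf u))_{i\le N,\mathbf u\in U}$ therefore has rank $r$. Any $r$ independent columns, found by Gaussian elimination, give the required directions. □

**Remark 1.** The mere existence of $r$ such directions is linear algebra. The content of Theorem 2 is that they can be found without visiting all the chambers, of which there may be exponentially many.

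**Theorem 3** (Separability criterion)**.** *Put $\mathbf s_i=E(\sigma_i)\in\mathbb Q^r$. For every labelling, the following statements are equivalent.*

1. *The data are separable in $C(S)$.*
2. *There are $\boldsymbol\mu\in\mathbb Q^r$ and $b\in\mathbb Q$ with $y_i(\langle\boldsymbol\mu,\mathbf s_i\rangle+b)\ge1$ for all $i$.*
3. *There are no weights $\lambda_i\ge0$, summing to one in each class, such that*

$$\sum_{y_i=1}\lambda_i\operatorname{co}A_i=\sum_{y_i=-1}\lambda_i\operatorname{co}A_i .\tag{4}$$

*In time $O^*(m^{\log_2K})$ one can find either a separating hyperplane or weights satisfying (4).*

**Proof.** Identity (4) is equivalent to $\sum_i\lambda_iy_i\sigma_i=0$. Thus statements 1 and 3 are equivalent by Theorem 1. By Theorem 2, (4) is also equivalent to $\sum_i\lambda_iy_i\mathbf s_i=0$. By Farkas' lemma, exactly one of this weight system and the system in statement 2 is feasible, and linear programming finds a rational solution of the feasible one. A solution in statement 2 gives the separating functional $\Phi(h)=\sum_j\mu_jh(\mathbf u_j)$. □

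**Corollary 1.** *Separability can be decided in time $O^*(n^{\log_2n})$. If no single polytope $\operatorname{co}A_i$ has two parallel edges, it can be decided in time*

$$O^*(m^{\log_2N})\le O^*\bigl(n^{\frac14\log_2n}\bigr).$$

**Proof.** Use $K\le n$ in the first case. In the second, use $K\le N$ and $\log_2m\cdot\log_2N\le(\log_2n)^2/4$. □

**Remark 2.** Suppose that each polytope has an edge parallel to no other edge in the data. Then (3) shows that the $\sigma_i$ are linearly independent, so every labelling is separable. Inseparability therefore needs coincidences between edge directions, such as arise when sets share observations or coordinates lie on a grid, or else one-point sets.

## 4. Optimality of the exponent

We encode a Boolean formula in $2^k$ sets. A single inclusion–exclusion identity holds between their support functions exactly when the formula is unsatisfiable. Clauses are assumed to be nonempty and to contain no variable twice.

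**Lemma 3.** *Let $\varphi$ be a CNF formula with $q$ clauses and $v=kt\ge3$ variables, and put $M=2v+q+k2^t$. In time $2^kM(v+\log M)^{O(1)}$ one can construct labelled data with $N=2^k$, $m=M$ and $d=v$ that have the following properties.*

1. *All points lie in the ball of radius $3$ and have coordinates of bit length $(v+\log M)^{O(1)}$. No single polytope has two parallel edges.*
2. *If $\varphi$ is unsatisfiable, the data are inseparable.*
3. *If $\varphi$ is satisfiable, there is a support pair of width at least $1/(8d^{3/2}N^2)$.*

**Proof.** Divide the variables into blocks $B_1,\dots,B_k$ of size $t$. Represent truth values by signs, and put $\theta=1/(8v)$. For a variable $l$ in a clause $C$, let $s_{C,l}\in\{-1,1\}$ be the sign that falsifies its literal. Define

$$\mathbf g_C=\frac1{|C|-1/2}\sum_{l\in C}s_{C,l}\mathbf e_l,\qquad G_0=\{\pm(1-\theta)\mathbf e_l:1\le l\le v\}\cup\{\mathbf g_C:C\in\varphi\},$$

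$$G_j=\Bigl\{\frac1t\sum_{l\in B_j}s_l\mathbf e_l:s_l\in\{-1,1\}\Bigr\},\qquad1\le j\le k .$$

Let $h_j$ be the support function of $G_j$. Then

$$h_0(\mathbf x)\ge(1-\theta)\|\mathbf x\|_\infty,\qquad h_j(\mathbf x)=\frac1t\sum_{l\in B_j}|x_l|\quad(j\ge1).$$

*Perturbation.* List the points of $G_0,\dots,G_k$ as $\mathbf p_1,\dots,\mathbf p_M$, keeping repetitions. They have norm at most $2$, and $D=8v\prod_{j=1}^v(2j-1)$ is a common denominator of their coordinates. Put $Q=6\cdot3^kM^6$ and

$$\tilde{\mathbf p}_\nu=\mathbf p_\nu+\frac1{DQ}(\nu,\nu^2,\nu^3,0,\dots,0).$$

Denote the perturbed sets and their support functions by $\tilde G_j$ and $\tilde h_j$. Each point moves by at most $\rho=\theta/(2\cdot3^k)$ in the $\ell_1$ norm, so

$$|\tilde h_j(\mathbf x)-h_j(\mathbf x)|\le\rho\|\mathbf x\|_\infty .\tag{5}$$

Any four of the perturbed points are affinely independent. To see this, multiply them by $D$, subtract one from the other three, and take the determinant of the first three coordinates. The result is the value at $1/Q$ of a cubic with integer coefficients. Its leading coefficient is a nonzero Vandermonde determinant of absolute value less than $M^6<Q$. By the rational root theorem, $1/Q$ is not a root. In particular, different pairs of perturbed points never span parallel lines.

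For $T\subseteq\{1,\dots,k\}$, define

$$A_T=\tilde G_0\cup\bigcup_{j\in T}\tilde G_j,\qquad y_T=(-1)^{|T|}.$$

Write $\sigma_T$ for the support function of $A_T$. Property 1 and the construction time follow from the definitions.

*The unsatisfiable case.* We claim that

$$\min_{1\le j\le k}h_j(\mathbf x)<h_0(\mathbf x)-\theta\qquad\text{whenever }\|\mathbf x\|_\infty=1.\tag{6}$$

Suppose that (6) fails at $\mathbf x$. Then $h_j(\mathbf x)\ge1-2\theta$ for all $j\ge1$, so

$$\sum_l(1-|x_l|)\le2\theta v=\frac14 .$$

All coordinates are therefore nonzero, and their signs falsify some clause $C$. This gives

$$h_0(\mathbf x)\ge\langle\mathbf g_C,\mathbf x\rangle\ge\frac{|C|-1/4}{|C|-1/2}>1+2\theta .$$

Since $h_j(\mathbf x)\le1$, inequality (6) holds after all, a contradiction.

By (5), (6) and homogeneity, for each $\mathbf x$ there is $j\ge1$ with $\tilde h_j(\mathbf x)\le\tilde h_0(\mathbf x)$. Adding this $j$ to $T$, or removing it, leaves $\sigma_T(\mathbf x)$ unchanged and reverses the label. Hence $\sum_Ty_T\sigma_T=0$. The two classes have the same mean in $C(S)$, which proves property 2.

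*The satisfiable case.* Fix a satisfying sign vector. For nonempty $J\subseteq\{1,\dots,k\}$, let $\mathbf x_J$ agree with it on the blocks $B_j$, $j\in J$, and vanish elsewhere. A satisfied literal contributes at most zero to $\langle\mathbf g_C,\mathbf x_J\rangle$. Thus

$$\langle\mathbf g_C,\mathbf x_J\rangle\le\frac{|C|-1}{|C|-1/2}<1-\theta .$$

It follows that $h_0(\mathbf x_J)=1-\theta$. For $j\ge1$, the value $h_j(\mathbf x_J)$ is $1$ if $j\in J$ and $0$ otherwise. By (5),

$$\bigl|\sigma_T(\mathbf x_J)-1+\theta\,\mathbf 1_{\{T\cap J=\emptyset\}}\bigr|\le\rho .$$

Define a functional on $C(S)$ by

$$\Psi(h)=\sqrt v\sum_{J\ne\emptyset}(-2)^{|J|}h(\mathbf x_J/\sqrt v).$$

Its norm is at most $3^k\sqrt v$. The binomial theorem gives

$$\sum_{J\ne\emptyset,\ J\cap T=\emptyset}(-2)^{|J|}=(-1)^{k-|T|}-1 .$$

Therefore, with $c=(-1)^k-1+\theta$,

$$\bigl|\Psi(\sigma_T)-c+(-1)^k\theta y_T\bigr|\le3^k\rho=\theta/2 .$$

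One of $\pm\Psi$ thus separates the classes with a gap of at least $\theta$. The resulting width is at least $\theta/(3^k\sqrt v)\ge1/(8d^{3/2}N^2)$. □

**Theorem 4.** *Let $0<\varepsilon<1/4$, and let $B$ bound the bit lengths of the coordinates.*

1. *Under SETH, for each fixed $k\ge2$, separability of $N=2^k$ sets cannot be decided in time $m^{k-\varepsilon}(dB)^{O(1)}$. Consequently, separability cannot be decided in time $O^*(m^{(1-\varepsilon)\log_2K})$.*
2. *Under SETH, it cannot be decided in time $O^*(n^{(1/4-\varepsilon)\log_2n})$.*
3. *Under ETH, it cannot be decided in time $O^*(n^{o(\log n)})$.*

*These statements hold even for data in the ball of radius $3$ in which no single polytope has two parallel edges, and which are promised to be either inseparable or separable with width at least $1/(8d^{3/2}N^2)$.*

**Proof.** Fix $w$, and take a $w$-CNF formula on $v_0$ variables. After repeated clauses are deleted, it has $v_0^{O(1)}$ clauses. We apply Lemma 3, adding unused variables where necessary.

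For statement 1, take $t=\lceil v_0/k\rceil$. Then $m=O(2^{v_0/k})$, while $d$ and $B$ are polynomial in $v_0$. The supposed algorithm, together with the construction, decides satisfiability in time $2^{(1-\varepsilon/k)v_0}v_0^{O(1)}$. The saving $\varepsilon/k$ does not depend on $w$, which contradicts SETH.

For the consequence, let $c$ be the degree of the polynomial hidden by $O^*$, and fix $k\ge(c+1)/\varepsilon$. The input length is $O(NmdB)$, and $K\le2^k$. The running time would thus be at most $m^{k-1}(dB)^{O(1)}$, which has just been excluded.

For statements 2 and 3, take $k=t=\lceil\sqrt{v_0}\rceil$. Then $\log_2n=2k+O(\log k)$, so

$$(\log_2n)^2=(4+o(1))v_0 .$$

The input length and the construction time are $2^{O(k)}$. The supposed algorithms would decide satisfiability in time $2^{(1-4\varepsilon+o(1))v_0}$ and $2^{o(v_0)}$, respectively. The first contradicts SETH, and the second, with $w=3$, contradicts ETH. □

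**Remark 3.** Under ETH, separability therefore has no polynomial algorithm. Under the same hypothesis it is neither NP-hard nor coNP-hard, since Corollary 1 would otherwise give a quasi-polynomial algorithm for 3-SAT.

## 5. Existence and construction of support hyperplanes

The directions of Theorem 2 preserve the values of every linear functional on the data. They therefore describe all support pairs.

**Theorem 5.** *For every support pair, there is another with the same decision values $\Phi(\sigma_i)+b$ whose representing measure has at most $N-1$ atoms, all in $\{\mathbf u_1,\dots,\mathbf u_r\}$. Each of the following tasks can be solved in time $O^*(m^{\log_2K})$:*

1. *decide whether a support pair exists;*
2. *given an index set $J$ meeting both classes, decide whether a support pair with contact set exactly $J$ exists.*

*If the answer is yes, such a pair with rational coefficients and at most $N-1$ atoms is constructed within the same time. The lower bounds of Theorem 4 apply to the first task.*

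**Proof.** Since $E$ is an isomorphism, every $\Phi\in C(S)^*$ agrees on $V$ with $h\mapsto\sum_j\mu_jh(\mathbf u_j)$ for some $\boldsymbol\mu\in\mathbb R^r$. The vector $(\Phi(\sigma_i)-\Phi(\sigma_1))_{i=2}^N$ is then a combination of the $r$ vectors

$$\bigl(\sigma_i(\mathbf u_j)-\sigma_1(\mathbf u_j)\bigr)_{i=2}^N\in\mathbb Q^{N-1},\qquad1\le j\le r .$$

At most $N-1$ of them suffice to express it. This replacement changes all the values $\Phi(\sigma_i)$ by the same constant, which we absorb into $b$. For rational coefficients, Gaussian elimination carries out the replacement in polynomial time.

The first task is equivalent to separability. It is solved by Theorem 3, followed by the normalization after Definition 2. For the second task, consider the linear system

$$y_i(\langle\boldsymbol\mu,\mathbf s_i\rangle+b)=\tau\quad(i\in J),\qquad y_i(\langle\boldsymbol\mu,\mathbf s_i\rangle+b)\ge\tau+1\quad(i\notin J),\qquad\tau\ge1 .$$

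Dividing a solution by $\tau$ gives a support pair with contact set $J$. Conversely, a sufficiently large multiple of such a pair solves the system. Linear programming completes the proof. □

Theorem 5 does not optimize the width. The next proposition adapts the known hardness of norm maximization over zonotopes [2] to show that optimization is a harder task. For $m=2$, Theorem 5 runs in polynomial time.

**Proposition 1.** *Given separable data with $m=2$ and an integer $c\ge0$, it is NP-hard to decide whether the squared maximal width exceeds $c$.*

**Proof.** Take a simple graph with $p$ vertices and $q\ge1$ edges, and let $\kappa$ be the size of its maximum cut. Deciding whether $\kappa$ exceeds a given integer is NP-hard [7]. Let $\mathbf g_1,\dots,\mathbf g_p\in\{0,\pm1\}^q$ be the rows of an oriented incidence matrix. For a probability vector $\lambda$, put

$$\rho(\lambda)=\max_{s\in\{-1,1\}^p}\Bigl\|\sum_ip\lambda_is_i\mathbf g_i\Bigr\|_2 .$$

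For the uniform vector $\lambda^0$, the value $\rho_0=\rho(\lambda^0)$ satisfies $\rho_0^2=4\kappa\le4q$.

Put $\Gamma=8pq^2$. In $\mathbb R^q\times\mathbb R^p$, take the positive sets $\{(\pm p\mathbf g_i,\Gamma\mathbf e_i)\}$, $1\le i\le p$, and the single negative set $\{(\mathbf 0,\Gamma\lambda^0)\}$. The norm of a support function in $C(S)$ is the largest norm of a point of its set. The distance $\Delta$ between the two convex hulls in Theorem 1 therefore satisfies

$$\Delta^2=\min_\lambda\bigl(\rho(\lambda)^2+\Gamma^2\|\lambda-\lambda^0\|_2^2\bigr)\le\rho_0^2 .$$

At a minimizer, $\|\lambda-\lambda^0\|_2\le\rho_0/\Gamma$. Since $\sum_i\|\mathbf g_i\|_2^2=2q$, the Cauchy–Schwarz inequality gives

$$\Delta\ge\rho(\lambda)\ge\rho_0\bigl(1-p\sqrt{2q}/\Gamma\bigr)>0 .$$

So the data are separable, and $4\kappa-\sqrt2\le\Delta^2\le4\kappa$. For every integer $j\ge0$, we have $\kappa>j$ if and only if $\Delta^2>4j$. □

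## 6. Two examples

Let $G=\{(0,1),(0,-1)\}$, $\mathbf p=(-1,\tau)$ and $\mathbf p'=(1,\tau)$, with $\tau$ rational. The positive sets are $A_1=G\cup\{\mathbf p\}$ and $A_2=G\cup\{\mathbf p'\}$. The negative sets are $A_3=G$ and $A_4=G\cup\{\mathbf p,\mathbf p'\}$. A direct calculation gives

$$(\sigma_1+\sigma_2-\sigma_3-\sigma_4)(\mathbf x)=\max\{0,\ \tau x_2-|x_1|-|x_2|\}.\tag{7}$$

**Example 1.** If $|\tau|\le1$, then (7) vanishes identically. Identity (4) holds with all weights equal to $1/2$. The data are inseparable, although their four convex hulls are distinct.

**Example 2.** If $\tau>1$, then (7) is nonzero exactly on the cone $|x_1|<(\tau-1)x_2$. Put

$$\Phi(h)=\frac4{\tau-1}h(0,1)-2h(1,0)-2h(-1,0),\qquad b=-\frac4{\tau-1}-1 .$$

The four decision values are $1,1,-1,-1$. This is a support pair with $N-1=3$ atoms, and its contact set contains all the data. Any collection of directions that misses the cone makes the data appear inseparable, and the cone is arbitrarily narrow when $\tau$ is close to $1$.

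## 7. Conclusions

For finite sets of rational vectors, the convex hull criterion for SFM can be replaced by one linear program on at most $N$ computable directions. The same directions represent all support pairs on the data. They can be computed in time $O^*(m^{\log_2K})$ in every dimension, and under SETH no separability test has an exponent smaller by a constant factor.

One gap remains when the complexity is expressed through $n=Nm$ alone. Under SETH, the best constant $c$ in $n^{c\log_2n}$ is exactly $1/4$ if no single polytope has two parallel edges. For unrestricted data we have proved only $1/4\le c\le1$. Replacing $K$ by $N$ in Theorem 2 would close this gap.
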